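# A TWO-STATE TEST FOR GENERIC CLOSED-LOOP IDENTIFIABILITY OF PARTIALLY OBSERVED CONTROLLED MARKOV CHAINS WITH BREAKDOWNS

Claude

*Autonomous unpublished manuscript*

**Key Words:** Closed-loop identifiability, adaptive control, hidden Markov models, replacement problems.

## Abstract

We study a finite controlled Markov chain that is seen through one noisy sensor, can break down visibly, and is reset on replacement. The number of states and the pattern of allowed transitions are known, with self-transitions allowed and all states reachable. The transition, sensor and breakdown probabilities are unknown and generic. We determine exactly which feedback rules identify all such plants, of every order and pattern, uniquely up to relabeling. They are the rules along which the odds recursion of the two-state replacement problem has, beyond any given age, no nontrivial solution with finitely many values. A rule may be deterministic and have unbounded memory, and no relation among the numbers of states, signals and actions is required. A pure replacement rule fails the test only if its histories stay within bounded distance of finitely many eventually periodic sequences. On a compact interior set of labeled plants, maximum likelihood certainty equivalent control is self-optimizing without forcing whenever the optimal rules pass the test.

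## I. Introduction

An adaptive controller sees only the data that its own decisions produce. Mandl [11] proved that certainty equivalent control is self-optimizing when these data always determine the parameter. Borkar and Varaiya [4] showed that the estimates can otherwise settle on a wrong model, which the resulting policy never refutes. For linear systems, there is a well developed theory of which regulators permit identification [2].

For partially observed chains, Fernández-Gaucherand, Arapostathis and Marcus [6] analyzed a two-state machine with a known sensor and an unknown failure rate. They found that ordinary operation supplies enough information, so that no forced actions are needed. Their result leads to a general question: if the machine has many hidden states and none of its probabilities is known, which feedback rules supply enough information?

The generic identifiability theorems for hidden Markov models [1], [12] start from the probabilities of all words of some length. Feedback and replacement can make most of these words unobservable. Estimation results for controlled models assume randomized actions [3], or a sensor of full rank, which requires at least as many signals as states [13], [14]. The recent work [17] allows more states than signals, but in that case the actions are drawn in open-loop blocks under a coverage condition. None of these results characterizes the informative rules.

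In this paper we give such a characterization for generic plants with observable breakdowns and a known structure, as defined in Section II. A rule identifies all these plants, of every order and structure, if and only if it passes a scalar linear test built from the filter of the two-state machine (Theorem 4.1). Identification is global, not merely local.

In Section III we solve the test for all pure replacement rules. It follows, for example, that the predictions along any one sequence of signals that is not eventually periodic determine a generic plant of any order. We also analyze rules that choose among several operating modes and run to breakdown. Section V derives convergence rates for maximum likelihood and conditions for self-optimization without forcing.

The proof has three steps. A realization argument of the classical kind [15] relates two indistinguishable plants by finitely many changes of basis. At a plant with diagonal transition matrices, the linearized relations split into two-state problems, which gives local identifiability. Finally, differentiating the relations shows that all the changes of basis are the same permutation. The idea of using genericity to carry infinitesimal information to a second solution is borrowed from Connelly's work on rigidity [5].

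The last step requires the breakdown probabilities to be free parameters. Observable breakdown is standard in maintenance models [10], but plants that never break down visibly, including that of [6], are not covered. Neither are sensors that depend on the action.

## II. A Partially Observed Maintenance Problem

A unit has a hidden state in $\mathbf X=\{1,\dots,n\}$, with $n\ge2$. There are $k\ge2$ signals, forming a set $\mathbf Y$, and $m\ge1$ operating actions, forming a set $\mathbf U$.

In each period, a unit in state $i$ emits signal $y$ with probability $Q(i,y)$. The controller reads the signal and either replaces the unit (action $\mathsf r$) or selects $u\in\mathbf U$. Under $u$, the unit moves to state $j$ with probability $P_u(i,j)$ and breaks down with probability $1-\sum_jP_u(i,j)$. A breakdown is observed. After a breakdown or replacement, the next period starts with a new unit, whose state has law $\nu$. We call the life of one unit a *cycle*, and $\theta=(\nu,Q,(P_u))$ a *plant*.

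A *structure* $\sigma$ consists of $n$, a set $I\subset\mathbf X$ of possible initial states, and sets $E_u\subset\mathbf X^2$ of possible transitions. We require that

**(S)** each $E_u$ contains all pairs $(i,i)$, and every state can be reached from $I$ along pairs in $\bigcap_uE_u$.

This includes unrestricted plants and irreversible wear from a known new state. With $I=\mathbf X$, it allows arbitrary action-dependent patterns off the diagonal.

Let $\Theta_\sigma$ be the polytope of plants with $\nu=0$ outside $I$ and $P_u=0$ outside $E_u$. Its *free coordinates* are the allowed entries of the $P_u$, the entries of $Q$ outside one column, and all but one of the allowed entries of $\nu$. Let $d$ be their number. A plant is *generic* if its free coordinates are algebraically independent over $\mathbb Q$. Lebesgue almost every plant is generic.

If a rational function of the free coordinates, with rational coefficients, is defined and nonzero at one point of $\mathbb R^d$, then it is defined and nonzero at every generic plant. Put $D_y=\operatorname{diag}Q(\cdot,y)$. At a generic plant, the $D_y$ and $P_u$ are therefore invertible, and $D_y$ and $D_yD_{y'}^{-1}$, $y\ne y'$, have distinct diagonal entries. Moreover, for fixed $i\ne j$, the $k+m$ numbers

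$$\lambda_y=\frac{Q(j,y)}{Q(i,y)},\qquad \rho_u=\frac{P_u(j,j)}{P_u(i,i)}\tag{2.1}$$

are algebraically independent. Indeed, as $\theta$ varies they fill a set with nonempty interior, since every positive vector $\lambda$ with $\min\lambda<1<\max\lambda$ is a ratio of two positive probability vectors.

### A. Rules and Their Data

A *letter* is a pair $a=(y,u)\in\mathbf Y\times\mathbf U$. A *history* $h$ is a finite word of letters, of length $|h|$. Put $M_a=D_yP_u$, let $M_h$ be the product of these matrices along $h$, and define the row vectors

$$x_h=\nu M_h,\qquad f_\theta(h)=x_hQ.\tag{2.2}$$

We write $\mathbf 1$ for a column of ones.

A *rule* $\pi$ assigns an action in $\mathbf U\cup\{\mathsf r\}$ to each history of the current cycle and each new signal. Its *tree* $\mathcal L(\pi)$ is the set of histories whose actions all agree with $\pi$. For $h\in\mathcal L(\pi)$, the entry $f_\theta(h)_y$ is the probability that a cycle begins with $h$ and then shows $y$. If $\pi(h,y)=u\in\mathbf U$, the probability that it does so and then breaks down is $f_\theta(h)_y-f_\theta(h(y,u))\mathbf 1$. Hence knowing the law of an observed cycle is equivalent to knowing $f_\theta$ on $\mathcal L(\pi)$.

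More generally, we call any nonempty set of histories closed under taking prefixes a tree. This covers randomized rules and data pooled from several rules.

**Definition 2.1.** A tree $\mathcal L$ *identifies* $\theta\in\Theta_\sigma$ if every $\theta'\in\Theta_\sigma$ with $f_{\theta'}=f_\theta$ on $\mathcal L$ is obtained from $\theta$ by permuting the states.

### B. The Two-State Test

Consider a machine with a good state $i$ and a worn state $j$, from which it cannot return. With the notation (2.1), the odds $z_h=x_h(j)/x_h(i)$ of being worn satisfy

$$z_{ha}=\varphi_a(z_h):=\lambda_y\rho_u\,z_h+\beta_u,\qquad a=(y,u),\tag{2.3}$$

where $\beta_u=P_u(i,j)/P_u(i,i)$. This is Shiryaev's recursion [16], the odds form of the filter used in [6].

We now regard the $\lambda_y$ and $\rho_u$ as indeterminates, and let $\mathbb K=\mathbb Q(\lambda,\rho)$.

**Definition 2.2.** A tree $\mathcal L$ is *degenerate* if there are a nonzero vector $\beta\in\mathbb K^{\mathbf U}$, an age $\tau$, and a function

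$$z:\{h\in\mathcal L:|h|\ge\tau\}\to\mathbb K$$

with finitely many values, such that (2.3) holds whenever $ha\in\mathcal L$ and $|h|\ge\tau$. Otherwise $\mathcal L$ is *exciting*. The same terms apply to a rule through its tree.

The definition involves neither $n$ nor $\theta$. Any tree containing an exciting tree is exciting. If some action does not occur at arbitrarily late ages, the tree is degenerate: take $z=0$ and let $\beta$ be the indicator of that action.

## III. The Structure of Degenerate Rules

We begin with pure replacement, $m=1$, where a history is just a word of signals.

**Theorem 3.1.** *Assume $m=1$. A tree $\mathcal L$ is degenerate if and only if there are an integer $L$ and finitely many eventually periodic infinite sequences such that every $h\in\mathcal L$ is a prefix of one of them followed by at most $L$ signals.*

PROOF: Suppose that $\mathcal L$ is degenerate. Scale the solution so that $\beta=1$, and let $\mathcal Z$ be its set of values. For $z\in\mathbb K$, let $\deg z$ be the total degree in $\lambda$ of the numerator minus that of the denominator, with $\deg0=-\infty$.

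Call $z\in\mathcal Z$ *lasting* if its orbit under some infinite sequence of signals stays in $\mathcal Z$. If $\deg z\ge0$, then $\deg\varphi_y(z)=\deg z+1$ for all $y$. Hence lasting values have negative degree. For $y\ne y'$, the identity

$$\lambda_{y'}\varphi_y(z)-\lambda_y\varphi_{y'}(z)=\lambda_{y'}-\lambda_y$$

has a right side of degree one, so $\varphi_y(z)$ and $\varphi_{y'}(z)$ cannot both be lasting. Each lasting $z$ therefore determines a unique infinite sequence $\omega(z)$ along which its orbit stays in $\mathcal Z$. This sequence is eventually periodic because $\mathcal Z$ is finite.

A value followed by $|\mathcal Z|$ further steps in $\mathcal Z$ is lasting, since those steps contain a loop. Let $h\in\mathcal L$ have length at least $\tau+|\mathcal Z|$, and let $p$ be its prefix of length $\tau$. After its last $|\mathcal Z|$ signals are deleted, $h$ is a prefix of $p\,\omega(z_p)$. There are finitely many $p$, so we may take $L=\tau+|\mathcal Z|$.

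Conversely, choose $\tau$ so that the given sequences are periodic from age $\tau$ and have distinct prefixes of length $\tau$. Put $\beta=1$. At each of these prefixes, let $z$ be the fixed point of the composition of the maps $\varphi_y$ over the next period. At other histories of length $\tau$, put $z=0$. Extend $z$ by (2.3). It is periodic along each given sequence, and every history is within $L$ steps of one of them. Thus it has finitely many values. □

For example, the rule that replaces at the first alarm of a binary sensor is degenerate. A rule that continues indefinitely after a single alarm, whenever that alarm occurs, is exciting. So is the tree of prefixes of any one sequence that is not eventually periodic.

Next we allow several operating actions. Call $\mathcal L$ *complete* if for every $h\in\mathcal L$ and $y\in\mathbf Y$ there is a $u$ with $h(y,u)\in\mathcal L$. A rule that runs each unit to breakdown has a complete tree.

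**Theorem 3.2.** *Let $\mathcal L$ be complete, with every action occurring at arbitrarily late ages.*

*(i) If $\mathcal L$ is degenerate, there are arbitrarily long histories after which no two signals share an action. In particular, $\mathcal L$ is exciting if $k>m$, or if the action never depends on the most recent signal.*

*(ii) If $k=m$, then $\mathcal L$ is degenerate if and only if, for some bijection $g:\mathbf Y\to\mathbf U$, only the letters $(y,g(y))$ occur beyond some age.*

*(iii) For all $k$ and $m$, a solution as in Definition 2.2 has at most $m^m$ values.*

PROOF: (i) Take a solution. We may increase $\tau$ at will. Since $\beta\ne0$ and all actions recur, $z$ is not identically zero. Clear denominators, so that all $z_h$ and $\beta_u$ are polynomials in $\lambda$. Let $s$ be the largest total degree in $\lambda$ of a value $z_h$. Write $\bar z_h$ for the part of $z_h$ of degree $s$, and $\gamma_u$ for the part of $-\beta_u/\rho_u$ of degree $s+1$. By (2.3),

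$$\lambda_y\bar z_h=\gamma_u\qquad\text{whenever }h(y,u)\in\mathcal L,\ |h|\ge\tau.\tag{3.1}$$

At a history with $\bar z_h\ne0$, different signals must therefore be followed by different actions.

(ii) If $k=m$, all actions appear at such a history, so the $\gamma_u$ are nonzero and distinct. By (3.1), every $\bar z_h$ is then nonzero, and signals correspond bijectively to actions after every $h$ with $|h|\ge\tau$. Summing (3.1) gives $\bar z_h\sum_y\lambda_y=\sum_u\gamma_u$. Thus $\bar z_h$, and with it the bijection, is independent of $h$. For the converse, take $z=1$ and $\beta_{g(y)}=1-\lambda_y\rho_{g(y)}$.

(iii) Fix signals $y\ne y'$. Let $V$ be the span of the $\beta_u$ over $\mathbb F=\mathbb Q(\rho,\lambda_y)$, so that $\dim_{\mathbb F}V\le m$. Continue a history $h$ with the signal $y$ forever. Some value of $z$ repeats. Solving the resulting fixed point equation and then working backward shows that $z_h\in V$.

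Now suppose that $h$ and $h'$ can both be continued by the same word $(y',u_1)\cdots(y',u_m)$. Subtracting the recursions gives

$$\lambda_{y'}^{\,t}(z_h-z_{h'})\in V,\qquad t=0,\dots,m.$$

Since $\lambda_{y'}$ is transcendental over $\mathbb F$, it follows that $z_h=z_{h'}$. Every history has such a continuation, and there are $m^m$ of them. □

By (iii), these degenerate trees eventually follow one of finitely many automata, and the list depends only on $k$ and $m$. When $m>k$, it includes rules that ignore some signals. For instance, use action $0$ at even ages, and at odd ages use a separate action $u_y$ for each signal $y$. Then $z$ can alternate between $0$ and $1$, with $\beta_0=1$ and $\beta_{u_y}=-\lambda_y\rho_{u_y}$.

## IV. Closed-Loop Identifiability

The following is our main result.

**Theorem 4.1.** *A tree $\mathcal L$ identifies every generic plant of every structure satisfying (S) if and only if it is exciting. More precisely:*

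*(i) If $\mathcal L$ is exciting and $\theta\in\Theta_\sigma$ is generic, then $\mathcal L$ identifies $\theta$, and the derivatives at $\theta$ of the functions $f_\theta(h)_y$, $h\in\mathcal L$, have rank $d$. Both assertions hold for some finite subtree of $\mathcal L$.*

*(ii) If $\mathcal L$ is degenerate, then for every sufficiently large $r$ there is a structure with $2r$ states in which every generic plant lies on a nontrivial line segment of plants having the same $f$ on $\mathcal L$.*

In Subsections A and B we fix a structure $\sigma$ and an exciting tree $\mathcal L$. The first lemma is proved in the Appendix.

**Lemma 4.1.** *Let $\theta$ be generic.*

*(i) For every word $v=a_1\cdots a_{n-1}$, the matrix $O_v=[\,\mathbf 1,\ M_{a_1}\mathbf 1,\ M_{a_1a_2}\mathbf 1,\ \dots,\ M_v\mathbf 1\,]$ is invertible.*

*(ii) As $h$ ranges over any infinite set of histories, the vectors $x_h$ span $\mathbb R^n$.*

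### A. Local Identifiability

Call a word $e$ *recurrent* if $he\in\mathcal L$ for infinitely many $h$. Define a finite directed graph $\mathcal G$ whose vertices are the recurrent words of length $n-1$. Each recurrent word $e$ of length $n$ gives an edge from its prefix $v$ to its suffix $w$, both of length $n-1$. The edge is labeled by the first letter $a=(y,u)$ of $e$, and is written $v\xrightarrow{a}w$.

Every recurrent word has a recurrent extension to the left. Thus every vertex has an incoming edge, and so can be reached from a directed cycle.

**Lemma 4.2.** *The linear system*

$$\zeta_w=\lambda_y\rho_u\zeta_v+\beta_u\qquad\text{for all edges }v\xrightarrow{(y,u)}w\tag{4.1}$$

*has only the solution $\zeta=0$, $\beta=0$ over $\mathbb K$. The same holds over $\mathbb R$ when $\lambda,\rho$ are algebraically independent real numbers.*

PROOF: Given a solution, let $\varphi_v$ denote the maps (2.3) applied successively along the word $v$. If $h\in\mathcal L$ is long enough, its last $n-1$ letters form a vertex $v$. Put $z_h=\varphi_v(\zeta_v)$.

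If $ha\in\mathcal L$ and $h$ is long enough, then $va$ is recurrent. Write $va=bw$, where $b$ is a letter. Then $\zeta_w=\varphi_b(\zeta_v)$, and so

$$z_{ha}=\varphi_w(\zeta_w)=\varphi_{bw}(\zeta_v)=\varphi_{va}(\zeta_v)=\varphi_a(z_h).$$

Since $z$ has finitely many values and $\mathcal L$ is exciting, $\beta=0$.

Going around a cycle of $\mathcal G$ now multiplies $\zeta$ by a monomial different from $1$. Hence $\zeta$ vanishes on cycles, and therefore everywhere. The last assertion follows because rank is preserved by a field embedding. □

Lemma 4.2 has two immediate consequences.

**(G1)** Every action occurs in an edge label. Otherwise $\zeta=0$, with $\beta$ the indicator of a missing action, solves (4.1).

**(G2)** Some action occurs in edge labels with two different signals. Otherwise each $u$ has a unique signal $y(u)$, and $\zeta=1$, $\beta_u=1-\lambda_{y(u)}\rho_u$ solves (4.1).

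**Lemma 4.3.** *Let $\theta$ be generic. Suppose that matrices $Z_v$ with $Z_v\mathbf 1=0$, diagonal matrices $\dot D_y$, and arbitrary matrices $\dot P_u$ satisfy*

$$Z_vM_a-M_aZ_w=\dot D_yP_u+D_y\dot P_u\tag{4.2}$$

*on every edge $v\xrightarrow{a}w$, $a=(y,u)$. Then $Z_v=0$ for all $v$.*

PROOF: Equation (4.2) says that the function on edges

$$\Psi_\theta(Z)=\bigl(D_y^{-1}Z_vD_y-P_uZ_wP_u^{-1}\bigr)$$

belongs to the space $\mathcal N$ of functions of the form $F_y+G_u$, with $F_y$ diagonal. This space is defined over $\mathbb Q$ and does not depend on $\theta$. We must show that $\Psi_\theta$ is injective modulo $\mathcal N$ on the families with $Z_v\mathbf 1=0$. The minors of this map are rational functions of $\theta$, so it suffices to check one plant.

Take $\theta$ with the off-diagonal entries of every $P_u$ set to zero. For $i\ne j$, the $(i,j)$ entry of $\Psi(Z)=F_y+G_u$ becomes

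$$Z_w(i,j)=\lambda_y\rho_uZ_v(i,j)-\rho_uG_u(i,j),$$

where $\lambda,\rho$ are the algebraically independent numbers (2.1). By Lemma 4.2, every $Z_v$ is diagonal. Since $Z_v\mathbf 1=0$, it is zero. □

**Lemma 4.4.** *At a generic $\theta$, the derivatives of the functions $f_\theta(h)_y$, $h\in\mathcal L$, have rank $d$.*

PROOF: Let a dot denote differentiation in a direction that annihilates all these functions. If $hv\in\mathcal L$, the entries of $x_hO_v$ have the form $f_\theta(h')\mathbf 1$ with $h'\in\mathcal L$. Hence

$$\dot x_h=-x_hZ_v,\qquad Z_v:=\dot O_vO_v^{-1}.$$

The first column of $O_v$ is the constant $\mathbf 1$, so $Z_v\mathbf 1=0$.

For an edge $v\xrightarrow{a}w$, differentiating $x_{ha}=x_hM_a$ gives

$$x_h\bigl(\dot M_a-Z_vM_a+M_aZ_w\bigr)=0$$

for infinitely many $h$. By Lemma 4.1(ii), the matrix in parentheses vanishes. Lemma 4.3 gives $Z_v=0$, and thus $\dot M_a=0$ for every edge label.

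We now have $\dot x_h=0$ for infinitely many $h\in\mathcal L$. For these $h$, $x_h\dot Q=0$, so $\dot Q=0$. Then (G1) gives $\dot P_u=0$ for all $u$. Finally, $0=\dot x_h=\dot\nu M_h$ gives $\dot\nu=0$. □

### B. Global Identifiability

PROOF OF THEOREM 4.1(i): Let $\theta$ be generic, and let $\theta'\in\Theta_\sigma$ satisfy $f_{\theta'}=f_\theta$ on $\mathcal L$. Primes denote quantities computed from $\theta'$.

*Step 1: $\theta'$ is generic.* By Lemma 4.4 and the Jacobian criterion, $d$ of the polynomials $f(h)_y$, $h\in\mathcal L$, are algebraically independent over $\mathbb Q$. So are their values at the generic point $\theta$. These values lie in the field generated by the $d$ free coordinates of $\theta'$. Those coordinates are therefore algebraically independent.

*Step 2: changes of basis.* For each vertex $v$, put $S_v=O'_vO_v^{-1}$. If $hv\in\mathcal L$, then $x_hO_v=x'_hO'_v$, that is,

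$$x_h=x'_hS_v.\tag{4.3}$$

These $x_h$ span $\mathbb R^n$. Hence $S_v$ is invertible, and the $x'_h$ span as well. Substituting (4.3) in $x_hQ=x'_hQ'$ gives

$$S_vQ=Q',\qquad\text{and in particular}\qquad S_v\mathbf 1=\mathbf 1.\tag{4.4}$$

For an edge $v\xrightarrow{a}w$, apply (4.3) to $h$ and to $ha$. We obtain $x'_hS_vM_a=x'_hM'_aS_w$ for infinitely many $h$, and so

$$S_vM_a=M'_aS_w.\tag{4.5}$$

*Step 3: all the $S_v$ are equal.* Let

$$W=\{\eta\in\mathbb R^n:\ S_v\eta\text{ is the same for all vertices }v\}.$$

By (4.4), $\mathbf 1\in W$. We show that $D_yW\subset W$ for every $y$.

Fix $\eta\in W$, with common image $\eta'=S_v\eta$. Put $H=\operatorname{diag}\eta$ and $H'=\operatorname{diag}\eta'$.

A *derivation* of $\mathbb R$ is an additive map $\partial:\mathbb R\to\mathbb R$ satisfying the product rule. Its values on an algebraically independent set can be prescribed arbitrarily, since it can be defined freely on a transcendence basis and then extended to the algebraic extension [7, Ch. VIII]. Choose $\partial$ to vanish on the free coordinates of $\nu$ and $Q$, and to satisfy

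$$\partial P_u(i,j)=(\eta_j-\eta_i)P_u(i,j).$$

Applied entrywise, it gives $\partial Q=0$ and $\partial M_a=M_aH-HM_a$.

Apply $\partial$ to (4.5) and (4.4). With $Z_v=(\partial S_v-S_vH)S_v^{-1}$, the results are

$$Z_vM'_a-M'_aZ_w=\partial M'_a,\qquad Z_vQ'=\partial Q'-S_vHQ.\tag{4.6}$$

Multiplying the second equation by $\mathbf 1$ gives $Z_v\mathbf 1=-S_v\eta=-\eta'$. Thus $\tilde Z_v=Z_v+H'$ satisfies $\tilde Z_v\mathbf 1=0$. Since $H'$ commutes with $D'_y$, the first equation gives

$$\tilde Z_vM'_a-M'_a\tilde Z_w=(\partial D'_y)P'_u+D'_y\bigl(\partial P'_u+H'P'_u-P'_uH'\bigr).$$

This has the form (4.2) at the plant $\theta'$, which is generic by Step 1. Lemma 4.3 gives $Z_v=-H'$. The second equation of (4.6) now reads

$$S_vHQ=\partial Q'+H'Q'.$$

The right side does not depend on $v$, and the columns of $HQ$ are the vectors $D_y\eta$. Hence $D_y\eta\in W$.

It follows that $W$ contains $\mathbf 1,D_y\mathbf 1,\dots,D_y^{n-1}\mathbf 1$. These vectors are independent because $D_y$ has distinct diagonal entries. Therefore $W=\mathbb R^n$, and all the $S_v$ equal one matrix $S$.

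*Step 4: $S$ is a permutation matrix.* By (G2), there are edge labels $(y,u)$ and $(y',u)$ with $y\ne y'$. Multiply (4.5) for the first label by the inverse of (4.5) for the second. This gives

$$S\,D_yD_{y'}^{-1}\,S^{-1}=D'_y(D'_{y'})^{-1}.$$

The right side is diagonal, and $D_yD_{y'}^{-1}$ has distinct diagonal entries. So $S$ has exactly one nonzero entry in each row and column. Since $S\mathbf 1=\mathbf 1$, it is a permutation matrix.

Now (4.4) gives $Q'=SQ$. Equation (4.5) and (G1) give $P'_u=SP_uS^{-1}$ for all $u$, and (4.3) then gives $\nu'=\nu S^{-1}$. Thus $\mathcal L$ identifies $\theta$.

The rank assertion is Lemma 4.4, and finitely many histories attain that rank. By Hilbert's basis theorem, finitely many of the polynomial equations $f_{\theta'}(h)=f_\theta(h)$ in the unknown $\theta'$ imply all the others. A finite subtree containing both sets of histories has the required properties. □

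### C. Necessity of the Test

PROOF OF THEOREM 4.1(ii): Let $(\beta,\tau,z)$ be as in Definition 2.2. Suppose that $z$ has $N$ values and that $\mathcal L$ has $N'$ histories of length at most $\tau$.

Take $I=\mathbf X=\{1,\dots,2r\}$. Let each $E_u$ consist of the diagonal and the pairs $(i,j)$ with $i\le r<j$, and let $\theta$ be generic. For each such pair, substitute the numbers (2.1) in $\beta$ and $z$. This gives real numbers $\beta^{ij}_u$ and $z^{ij}_h$, with $\beta^{ij}\ne0$.

Given real numbers $t_{ij}$, add $t_{ij}P_u(i,i)\beta^{ij}_u$ to $P_u(i,j)$ for every $u$. The diagonal entries $\mu_i(h)=M_h(i,i)$ do not change. The ratio $M_h(i,j)/\mu_i(h)$ obeys the two-state odds recursion. It therefore changes by exactly $t_{ij}\xi^{ij}_h$, where $\xi^{ij}$ solves (2.3) with $\beta=\beta^{ij}$ and initial value zero.

From age $\tau$ on, $\xi^{ij}-z^{ij}$ solves the homogeneous recursion, as does $\mu_j/\mu_i$. Consequently, if $h\in\mathcal L$ has a prefix $p$ of length $\tau$, the change in $M_h(i,j)$ is

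$$t_{ij}\bigl[\mu_i(h)z^{ij}_h+\mu_j(h)\gamma^{ij}_p\bigr],$$

for constants $\gamma^{ij}_p$ that depend on $h$ only through $p$. Thus $f_\theta(h)$ is unchanged for all such $h$, provided that

$$\sum_jt_{ij}z^{ij}_hQ(j,y)=0\quad\text{for all }i,y,h,\qquad\quad\sum_i\nu(i)t_{ij}\gamma^{ij}_p=0\quad\text{for all }j,p.$$

These are at most $rkN+rN'$ distinct homogeneous linear equations. Keeping $f$ unchanged on the shorter histories requires at most $kN'$ more. There are $r^2$ unknowns, so a nonzero solution exists for large $r$. A generic plant is interior to $\Theta_\sigma$, and small multiples of this solution give the required segment. □

**Remark 4.1.** A degenerate tree may still identify the plants of a particular structure, as the finite subtrees in part (i) do. What the test decides is whether a rule works for all structures. Part (i) also shows that an exciting rule still identifies a given generic plant after a sufficiently high age limit is imposed.

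## V. Average Cost Optimality of the Adaptive Policy

Fix a structure $\sigma$ and a compact subset $\Theta$ of the interior of $\Theta_\sigma$. On $\Theta$, all allowed entries and all breakdown probabilities are at least some $\delta>0$. We assume throughout this section that

**(A)** the true plant $\theta_0\in\Theta$ is generic, and $\Theta$ contains no other relabeling of $\theta_0$.

The cost $c_t$ of period $t$ is a known function of the state, the action, and whether a breakdown occurs. It is not used as an observation.

The set $\Pi$ of rules is compact in the product topology. Under every rule, the cycle length $\ell$ satisfies $\mathcal P\{\ell>t\}\le(1-\delta)^t$. Let $C(\theta,\pi)$ and $\Lambda(\theta,\pi)$ be the expected cost and length of a cycle. Let $\Delta_\pi(\theta)$ be the total variation distance between the laws of an observed cycle under $\theta$ and under $\theta_0$. These three functions are continuous on $\Theta\times\Pi$, and Lipschitz in $\theta$ uniformly in $\pi$; see the Appendix.

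A rule is *optimal for $\theta$* if it attains

$$\Gamma^*_\theta=\min_{\pi\in\Pi}\frac{C(\theta,\pi)}{\Lambda(\theta,\pi)}.$$

The set $\mathcal{OP}$ of pairs $(\theta,\pi)\in\Theta\times\Pi$ with $\pi$ optimal for $\theta$ is compact.

### A. Parameter Estimation

A *policy* selects the rule $\pi_j$ for cycle $j$ from the earlier observations, possibly at random. This includes controllers that revise their estimates within a cycle. Let $\hat\theta_J$ maximize over $\Theta$ the likelihood of the first $J$ observed cycles, with $\hat\theta_0\in\Theta$ arbitrary. The following standard bound (cf. [9]) is proved in the Appendix.

**Lemma 5.1.** *Under any policy, $\sum_{j\le J}\Delta_{\pi_j}(\hat\theta_J)^2=O(\log J)$ almost surely.*

**Theorem 5.1.** *Assume (A). Let $\Pi_0$ be a closed set of exciting rules, and let $N_J$ be the number of $j\le J$ with $\pi_j\in\Pi_0$. Under any policy,*

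$$N_J\,|\hat\theta_J-\theta_0|^2=O(\log J)\qquad\text{a.s.}$$

PROOF: For $\pi\in\Pi_0$, take the finite subtree $\mathcal L_0$ given by Theorem 4.1(i) for $\theta_0$. The map $\theta\mapsto(f_\theta(h))_{h\in\mathcal L_0}$ has injective derivative at $\theta_0$, and takes its value there at no other point of $\Theta$. By compactness, there is a $\kappa>0$ such that

$$\max_{h\in\mathcal L_0,\,y}|f_\theta(h)_y-f_{\theta_0}(h)_y|\ge\kappa|\theta-\theta_0|,\qquad\theta\in\Theta.$$

Hence $\Delta_{\pi'}(\theta)\ge\kappa|\theta-\theta_0|$ for every rule $\pi'$ whose tree contains $\mathcal L_0$. These rules form an open neighborhood of $\pi$. Finitely many such neighborhoods cover $\Pi_0$, and Lemma 5.1 completes the proof. □

### B. The Adaptive Policy

Let $\pi^a$ be a policy that runs cycle $j$ with any rule optimal for $\hat\theta_{j-1}$. It takes no forced actions, and the selected rule need not depend continuously on the estimate.

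Call $(\theta,\pi)\in\mathcal{OP}$ a *trap* if $\theta\ne\theta_0$ and $\Delta_\pi(\theta)=0$. This is the obstruction described in [4]. By Theorem 4.1, only a degenerate rule can belong to a trap.

**Theorem 5.2.** *Assume (A).*

*(i) If no degenerate rule belongs to a trap, then under $\pi^a$*

$$\lim_{T\to\infty}\frac1T\sum_{t<T}c_t=\Gamma^*_{\theta_0}\qquad\text{a.s.},$$

*and no policy has a smaller long-run average cost.*

*(ii) If every rule that is optimal for some $\theta\in\Theta$ is exciting, then under $\pi^a$, almost surely,*

$$|\hat\theta_J-\theta_0|=O\bigl(\sqrt{\log J/J}\bigr),\qquad\sum_{t<T}c_t-T\,\Gamma^*_{\theta_0}=O\bigl(\sqrt T\log T\bigr).$$

PROOF: Define Mandl's discrepancy for a cycle by

$$\Phi(\pi)=C(\theta_0,\pi)-\Gamma^*_{\theta_0}\Lambda(\theta_0,\pi)\ge0.$$

The Lipschitz bounds give a constant $K$ such that

$$\Phi(\pi)\le K|\theta-\theta_0|\qquad\text{for }(\theta,\pi)\in\mathcal{OP}.\tag{5.1}$$

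Let $C_j$ and $\ell_j$ be the cost and length of cycle $j$. Given the earlier cycles and $\pi_j$, the variable $C_j-\Gamma^*_{\theta_0}\ell_j-\Phi(\pi_j)$ has mean zero and bounded variance. By martingale convergence and Kronecker's lemma, the sum of the first $J$ of these variables is $o(\sqrt J\log J)$ a.s. Also, $\ell_j=O(\log j)$ a.s. If $J(T)\le T$ cycles are complete at time $T$, it follows that under any policy

$$\sum_{t<T}c_t-T\,\Gamma^*_{\theta_0}=\sum_{j\le J(T)}\Phi(\pi_j)+o\bigl(\sqrt T\log T\bigr)\qquad\text{a.s.}\tag{5.2}$$

In particular, no policy improves on $\Gamma^*_{\theta_0}$.

(i) By the hypothesis and Theorem 4.1, there are no traps. Fix $\varepsilon>0$. By compactness, there is a $\kappa>0$ such that $\Delta_\pi(\theta)\ge2\kappa$ for all $(\theta,\pi)\in\mathcal{OP}$ with $|\theta-\theta_0|\ge\varepsilon$. Partition $\Pi$ into finitely many cells, on each of which $\Delta_\pi(\theta)$ varies by at most $\kappa$ for every $\theta$.

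Call cycle $j$ *bad* if $|\hat\theta_{j-1}-\theta_0|\ge\varepsilon$. In that case, each earlier cycle whose rule lies in the cell of $\pi_j$ contributes at least $\kappa^2$ to the sum in Lemma 5.1 for $\hat\theta_{j-1}$. There are therefore only $O(\log j)$ such earlier cycles. Applying this to the last bad cycle in each cell shows that only $O(\log J)$ of the first $J$ cycles are bad.

Since $\varepsilon$ is arbitrary, $\sum_{j<J}|\hat\theta_j-\theta_0|=o(J)$. Now use (5.1) and (5.2).

(ii) Apply Theorem 5.1 to the projection of $\mathcal{OP}$ on $\Pi$, for which $N_J=J$. This gives the first estimate. The second follows from (5.1) and (5.2). □

**Remark 5.1.** For pure replacement, the hypothesis of (ii) holds if each optimal rule can continue along infinitely many infinite sequences of signals, or along one that is not eventually periodic (Theorem 3.1). Under (A), ordinary operation then reveals the whole plant, including its sensor, whatever the number of hidden states.

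## Appendix

**Proof of Lemma 4.1:** An infinite set of histories contains $n$ histories of different lengths. Each assertion therefore says that a determinant, polynomial in the free coordinates, is nonzero. It suffices to check one point of $\mathbb R^d$, which need not lie in $\Theta_\sigma$. Take $Q(i,y)=1/k$ and $P_u=P$ for all $u$, so that $M_h=(P/k)^{|h|}$. Let $P$ have distinct positive diagonal entries $p_1,\dots,p_n$.

(i) Take $P$ diagonal. Then $O_v$ is a nonsingular Vandermonde matrix.

(ii) This is a structural controllability argument, as in [8]. Using (S), give each state outside $I$ a parent on a shortest path from $I$ in $\bigcap_uE_u$. Let $P$ equal $1$ on these parent-child pairs and $0$ elsewhere off the diagonal, and let $\nu$ be uniform on $I$. If $i_0,\dots,i_b=j$ is the resulting path from $I$ to $j$, then

$$\sum_{t\ge0}(\nu P^t)(j)\,s^t=\frac{s^b}{|I|}\prod_{l=0}^{b}\frac1{1-p_{i_l}s}.$$

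By partial fractions, $\nu P^t=(p_1^t,\dots,p_n^t)B$ for a matrix $B$ that is triangular, with nonzero diagonal, when the states are ordered by distance from $I$. For distinct $t_1,\dots,t_n$, the matrix $(p_i^{t_l})$ is nonsingular by Descartes' rule of signs. Hence $\nu P^{t_1},\dots,\nu P^{t_n}$ are independent. □

**Regularity of $C$, $\Lambda$ and $\Delta$:** Consider a possible cycle of length $\ell$, including its hidden states. Its probability is a product of at most $2\ell+1$ factors. Each factor is affine in $\theta$ and at least $\delta$ on the convex hull of $\Theta$. The logarithm of this probability is therefore $K\ell$-Lipschitz in $\theta$, with $K$ independent of the rule. Summing over hidden states gives the same bound for an observed cycle.

Since $\ell$ has uniformly geometric tails, the expectation of any function bounded by a constant times $\ell$ has a uniformly bounded gradient. This gives the Lipschitz bounds. Two rules that agree up to age $t$ act differently only on an event of probability at most $(1-\delta)^t$. This gives continuity in $\pi$, uniformly in $\theta$. □

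**Proof of Lemma 5.1:** Let $L_J(\theta)$ be the log-likelihood of the first $J$ cycles. Two laws $p,q$ at total variation distance $\Delta$ satisfy $\sum\sqrt{pq}\le\sqrt{1-\Delta^2}\le e^{-\Delta^2/2}$. Conditioning on successive cycles shows that, for fixed $\theta$,

$$E\exp\Bigl\{\tfrac12\bigl[L_J(\theta)-L_J(\theta_0)\bigr]+\tfrac12\sum_{j\le J}\Delta_{\pi_j}(\theta)^2\Bigr\}\le1.$$

Take a $1/J$-net of $\Theta$ with $O(J^d)$ points. By Markov's inequality and the Borel–Cantelli lemma, almost surely, for all large $J$ and all points $\theta$ of the net,

$$\sum_{j\le J}\Delta_{\pi_j}(\theta)^2\le L_J(\theta_0)-L_J(\theta)+2(d+2)\log J.\tag{A.1}$$

Choose a net point $\theta$ within $1/J$ of $\hat\theta_J$. Since $\sum_{j\le J}\ell_j=O(J)$ a.s., the Lipschitz bound on the log-likelihood gives

$$L_J(\theta)\ge L_J(\hat\theta_J)-O(1)\ge L_J(\theta_0)-O(1).$$

Replacing $\theta$ by $\hat\theta_J$ changes the left side of (A.1) by $O(1)$, and the lemma follows. □
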